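# Bounds on the global stability of heterogeneous oligopoly games with many gradient players and quadratic costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study oligopolies with price $1/Q$ and identical costs $cq^2$. Among the firms, $g\ge 2$ use gradient adjustment with a common speed $k$, and $m\ge0$ are best response, adaptive, LMA or rational players. The local stability region grows without bound as firms enter. We show that the region where all positive trajectories converge does not, if the entrants are gradient players. Its threshold for $k\sqrt c$ lies between two absolute multiples of $\sqrt{m+1}$, whatever $g$ is. The upper bound comes from cycles on which the gradient firms expand and collapse in turn while the price stays constant. We do not claim that these cycles are stable. For large $g$, however, an output floor chosen in a suitable exponentially small range produces asymptotically stable cycles of the same kind.

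## 1 General Assumptions

Following Tramontana et al. [12], Li [9] built games of two to five firms with quadratic costs, adding one new decision mechanism at a time, and found that each entrant enlarges the local stability region. We ask how far stabilization by entry extends when the market may have any size and the trajectories need not start near the equilibrium.

There are $n=g+m\ge2$ firms with outputs $q_i$ and costs $cq_i^2$. The price is $p=1/Q$, where $Q=\sum_i q_i$. Each of the $g\ge1$ *gradient firms* sets $q_i(t+1)=q_i(t)+kq_i(t)\,\partial\Pi_i(t)/\partial q_i$, where $\Pi_i$ is its profit. Put
$$\kappa=2ck^2,\quad x_i=2ckq_i,\quad X=\sum_i x_i,\quad S_i=X-x_i,\quad s_i=\frac{x_i}X,\quad a=\frac\kappa X=kp.$$
With a prime denoting the next period, the gradient mechanism becomes
$$x_i'=x_i+x_i\big(a(1-s_i)-x_i\big)=x_i-x_i^2+\kappa s_i(1-s_i).\tag{1}$$
The best response $R(S)$ is the positive solution of
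$$R\,(S+R)^2=\kappa S.\tag{2}$$
The $m$ *non-gradient firms* use the other mechanisms of [9], in any combination.

- An *adaptive* firm sets $x_i'=(1-l_i)x_i+l_iR(S_i)$ with $0<l_i\le1$. It is a *best response* firm if $l_i=1$.
- A firm using the *local monopolistic approximation* (LMA) [13] sets $x_i'=L(x_i,S_i)=\kappa(S_i+2x_i)/(2\kappa+X^2)$.
- A *rational* firm satisfies $x_i=R(S_i)$ within each period, that is, $x_i=\kappa X/(\kappa+X^2)$. We write $r$ for the number of rational firms. If the other firms supply $Y>0$, then $X$ is the unique solution of $Y/X+r\kappa/(\kappa+X^2)=1$.

The unique positive equilibrium $E$ has $x_i=x^*=\sqrt{\kappa(n-1)}/n$. Its price $\sqrt{2c/(n-1)}$ tends to zero as $n$ grows.

Since (1) sends very large outputs to negative values, we consider only *positive trajectories*, on which all outputs are positive at all times. We call $E$ *globally attracting* if every positive trajectory converges to it. Let $\Gamma$ be the supremum of the numbers $\gamma$ such that $E$ is globally attracting whenever $k\sqrt c<\gamma$. Our main result is that, for $g\ge2$,
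$$\frac{\sqrt{m+1}}{20000}\le\Gamma\le\sqrt{\frac{9m+12}{2}},\tag{3}$$
although $E$ is locally stable for all $k\sqrt c\le\sqrt{(n-1)/2}$.

The effect of the number of firms on stability goes back to Theocharis [10], and the stabilizing role of rising marginal costs to Fisher [6]. Duopolies with the present demand and mechanisms are analyzed locally in [8]. Closest to our question are the numerical studies of multistability in heterogeneous oligopolies by Cavalli and Naimzada [3] and Danca and Lampart [5], and the chaos results of Cheung, Leonardos and Piliouras [4] for gradient ascent with a constant step. These concern other models, and we know of no earlier bound of the form (3).

## 2 Game at a Constant Price

Suppose that $X$, and hence $a$, is constant. Put
$$\mu=1+a,\qquad \sigma=1+a^2/\kappa,\qquad \xi_i=\sigma x_i,\qquad \Xi=\sigma X=\kappa/a+a.$$
Then (1) is the logistic map
$$\xi_i'=f(\xi_i),\qquad f(\xi)=\xi(\mu-\xi).$$
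A non-gradient firm of any type stays at the output $\kappa X/(\kappa+X^2)$, which corresponds to $\xi_i=a$. Let all non-gradient firms take this value, and number the gradient firms $1,\dots,g$. The outputs add up to $X$ exactly when $\Xi=ma+\sum_{j=1}^g\xi_j$, that is,
$$\kappa=(m-1)a^2+a\sum_{j=1}^g\xi_j.\tag{4}$$

Next we linearize at such a state. Let $\delta_i$ be the deviation of $x_i$ and let $\Delta=\sum_i\delta_i$. For a gradient firm, (1) gives
$$\delta_j'=d_j\delta_j-e_j\Delta,\qquad d_j=\mu-2\xi_j,\qquad e_j=as_j(1-2s_j).\tag{5}$$
Let $s_0=a/\Xi$ and $b=s_0(1-2s_0)$. The derivative of $\kappa X/(\kappa+X^2)$ is $-b$. Hence a rational firm has $\delta_i=-b\Delta$, and $dR/dS=-b/(1+b)$. Let $N$ be the set of adaptive, best response and LMA firms. For $i\in N$,
$$\delta_i'=(1-w_i)\delta_i-w_ib\Delta,\tag{6}$$
where $w_i=1/(1+s_0)$ for an LMA firm and $w_i=l_i/(1+b)$ otherwise. If $b\ge0$, then $0<w_i\le1$, and so
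$$|z-1+w_i|\ge w_i\quad\text{for }|z|\ge1.\tag{7}$$

**Proposition 1.** *The equilibrium $E$ is locally asymptotically stable if $k\sqrt c\le\sqrt{(n-1)/2}$.*

*Proof.* At $E$ we have $\xi_i=a=\sqrt{\kappa/(n-1)}\le1$ and $b=(n-2)/n^2$. Thus (5) also has the form (6), with $w_j=a$. We use the usual reduction to the aggregate (see [2]). For an eigenvalue $z$ with $|z|\ge1$, (6) and (7) give $|\delta_i|\le b|\Delta|$, which holds for rational firms too. Since $nb<1$, it follows that $\Delta=0$ and then that all $\delta_i=0$. So there is no such eigenvalue. ∎

## 3 Game of Many Gradient Firms

We now place one gradient firm at each point of a periodic orbit of $f$. The firms exchange positions every period, so their total output does not change. Phase-shifted states are familiar for coupled oscillators [1] and globally coupled maps [7]. What matters here is that $f$ has orbits of every period whose sums are bounded independently of the period.

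Let $a\ge3$, so that $\mu\ge4$. The increasing inverse branch of $f$,
$$\varphi(y)=\tfrac12\Big(\mu-\sqrt{\mu^2-4y}\Big),\qquad 0\le y\le\mu,$$
satisfies $\varphi(a)=1$ and $\varphi(y)=y/(\mu-\varphi(y))\le y/2$. For $y\le2$ we have $\varphi(y)\le2-\sqrt2$, hence $\varphi(y)\le y/3$. The iterates of $\varphi$ therefore satisfy
$$\sum_{j\ge1}\varphi^j(y)\le\tfrac32(2-\sqrt2)<1\qquad(0\le y\le2).\tag{8}$$

Fix $g\ge2$. The function $f(y)-\varphi^{g-1}(y)$ is strictly decreasing on $[a,\mu]$, positive at $a$ and negative at $\mu$. It has a unique zero $y$, which depends continuously on $a$. The numbers
$$\xi_j=\varphi^{g-j}(y),\qquad j=1,\dots,g,$$
are positive and distinct, and $f$ permutes them cyclically.

It remains to choose $a$ so that (4) holds. At $a=3$ we have $\xi_g<4$ and $\xi_{g-1}<2$, so $\sum_j\xi_j<7$ by (8). The right side of (4) is then less than $9m+12$. For every $a\ge3$ we have $\xi_g+\xi_{g-1}>a+1$, so the right side exceeds $ma^2+a$ and tends to infinity with $a$. Consequently, if $\kappa\ge9m+12$, then (4) has a solution $a>3$. We have proved the following.

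**Proposition 2.** *Let $k\sqrt c\ge\sqrt{(9m+12)/2}$. For every $g\ge2$ and every choice of the $m$ non-gradient mechanisms, the game has a positive cycle of least period $g$ on which the price is constant and greater than $3/k$. In particular, $E$ is not globally attracting.*

For example, take the five-firm game of [9], where $m=4$, with $k\sqrt c=5$, and let further gradient firms enter. The equilibrium is locally stable for all $n\ge51$, and its price tends to zero. Yet for every $n\ge6$ there is a cycle with a price above $3/k$.

## 4 Game with an Output Floor

Proposition 2 does not say that the cycle attracts other trajectories. In this section only, we impose a floor $\varepsilon>0$ on the gradient firms:
$$q_i(t+1)=\max\{\varepsilon,\ q_i(t)+kq_i(t)\,\partial\Pi_i(t)/\partial q_i\}.$$
We keep the assumption $\kappa\ge9m+12$.

**Construction of the cycle.** For $a\ge3$ and $1<y\le2$, put
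$$\xi_j=\varphi^{g-1-j}(y)\quad(1\le j\le g-1),\qquad \xi_g=f(y).$$
Let $\Phi_g(a,y)$ be the resulting right side of (4). As $g\to\infty$, $\Phi_g$ converges uniformly on bounded sets to a function $\Phi$. All these functions are continuous and strictly increasing in $y$.

By (8), $\Phi(3,2)<9m+12\le\kappa$, while $\Phi(a,2)\ge(m+1)a^2$. Let $a_0>3$ be the largest solution of $\Phi(a,2)=\kappa$. At $a_0$ we have $f(2)=2\mu-4>\mu$, so we can fix $y_0\in(1,2)$ with $f(y_0)>\mu$. By continuity, there is an interval $[a_1,a_2]$ with $a_0<a_1<a_2$ on which
$$f(y_0)>\mu,\qquad \Phi(a,y_0)<\kappa<\Phi(a,2).$$
For large $g$, the equation $\Phi_g(a,y)=\kappa$ therefore defines a continuous function $y=y_g(a)\in(y_0,2)$ on $[a_1,a_2]$.

Take the floor $\varepsilon_g(a)=\xi_1/(2ck\sigma)$. A firm at $\xi_j$ with $j<g$ moves to $\xi_{j+1}$, strictly above the floor. Since $\xi_g>\mu$, the firm at $\xi_g$ would move to a negative value, and the floor sends it to $\xi_1$. This gives a cycle of period $g$, near which the game is smooth.

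We have $\xi_1=y\prod_{j\le g-2}(\mu-\xi_j)^{-1}$, so (8) gives $\varepsilon_g(a)^{1/g}\to1/(1+a)$. Fix $1+a_1<\mu_1<\mu_2<1+a_2$. For large $g$, every floor in $[\mu_2^{-g},\mu_1^{-g}]$ equals $\varepsilon_g(a)$ for some $a\in[a_1,a_2]$.

**The characteristic equation.** Relabel the gradient firms cyclically after each period. The cycle becomes a fixed point of the relabelled map, whose $g$-th iterate equals that of the game. In the linearization, $\delta_1'=0$ and $\delta_{j+1}'=d_j\delta_j-e_j\Delta$ for $j<g$. Since $\Xi>\mu>4$ and $\xi_j\le2$ for $j<g$, these $d_j$ and $e_j$ are positive. If $m\ge1$, then $\Xi>2a$ and hence $b>0$.

Suppose that $z$ is an eigenvalue with $|z|\ge1$. If $\Delta=0$, all deviations vanish. So $\Delta\ne0$, and solving for the deviations and summing gives
$$1+rb+\sum_{i\in N}\frac{bw_i}{z-1+w_i}+\sum_{i=1}^{g-1}h_iz^{-i}=0,\qquad h_i=\sum_{j=i}^{g-1}e_{j-i+1}\,d_{j-i+2}\cdots d_j.\tag{9}$$
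Empty products equal $1$, and we put $h_g=0$. We need two properties of the $h_i$.

First, $h_i\ge h_{i+1}$. For $j\le g-2$, the inequalities $\Xi>\mu$ and $\xi_{j+1}>\xi_j$ give
$$\frac{\Xi-2\xi_{j+1}}{\Xi-2\xi_j}\ge\frac{\mu-2\xi_{j+1}}{\mu-2\xi_j}\ge\frac{\mu-2\xi_{j+1}}{\mu-\xi_j}.$$
As $\xi_{j+1}=\xi_j(\mu-\xi_j)$, this says that $e_{j+1}\ge e_jd_{j+1}$. The claim follows by comparing terms with the same $j$ in (9).

Second, $h_1+mb<1$. From $\sum_{j\le g}\xi_j=\xi_1+\sum_{j<g}f(\xi_j)$ we obtain
$$\Xi\,(h_1+mb-1)=\sum_{j<g}(\xi_j^2-\xi_j)-\xi_1-\frac{2a}{\Xi}\Big(\sum_{j<g}\xi_j^2+ma\Big).$$
The first sum is at most $y^2-y\le y^2/2$. By (8), $\Xi<ma+2a+1\le(m+7/3)a$. So the last subtracted term is at least $2(y^2+3m)/(m+7/3)\ge6y^2/7$, and the whole expression is negative.

Now put $C=1+rb-h_1-b\sum_{i\in N}w_i$, which is positive by the second property. Multiplying (9) by $z-1$ gives
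$$(1+rb)z-C=\sum_{i\in N}\frac{bw_i^2}{z-1+w_i}+\sum_{i=1}^{g-1}(h_i-h_{i+1})z^{-i}.$$
We conclude as in the proof of the Eneström–Kakeya theorem. By (7) and the first property, the right side has modulus at most $1+rb-C$. Since $C>0$ and $|z|\ge1$, this forces $z=1$. But the left side of (9) is positive at $z=1$. Hence all eigenvalues lie in the open unit disk.

Finally, for large $g$ the floor is below the equilibrium output, and Proposition 1 applies. This proves the next proposition.

**Proposition 3.** *Let $k\sqrt c\ge\sqrt{(9m+12)/2}$. There are numbers $4<\mu_1<\mu_2$ and $g_0$, depending only on $k$, $c$ and $m$, with the following property. If $g\ge g_0$ and $\mu_2^{-g}\le\varepsilon\le\mu_1^{-g}$, then the game with floor $\varepsilon$ has an asymptotically stable cycle of least period $g$ with a constant price above $3/k$. The equilibrium $E$ is asymptotically stable as well.*

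The intervals $[\mu_2^{-g},\mu_1^{-g}]$ overlap for consecutive large $g$. Hence every sufficiently small floor produces this coexistence for some $g$ of order $\log(1/\varepsilon)$.

## 5 Game of Many Non-gradient Firms

We return to the game without a floor and prove the lower bound in (3). Throughout, a positive trajectory is fixed.

Call $T_i=L(x_i,S_i)$ the *target* of an LMA firm and $T_i=R(S_i)$ the target of any other firm. Put $l_i=1$ for LMA and rational firms. Then $x_i'=(1-l_i)x_i+l_iT_i$ for $i\in N$, and $x_i=T_i$ for a rational firm. We repeatedly use one elementary fact. If a sequence moves toward its targets by fractions in a fixed interval $[l,1]$ with $l>0$, then its limit points lie between the lower and upper limits of the targets.

Let $\psi(Z)=\kappa Z/(2\kappa+Z^2)$. All targets satisfy
$$T_i(S_i+2T_i)\le\kappa,\qquad T_i\ge\min\{\psi(S_i),\psi(X)\}.\tag{10}$$
For $R$, the first inequality follows from (2). It implies $(S+R)^2\le S^2+2\kappa$, so $R(S)\ge\psi(S)$. For $L$, the bound $L\ge\psi(X)$ is clear. Moreover, $X$ is a real root of $T_iX^2-2\kappa X+\kappa(S_i+2T_i)$, and the discriminant gives the first inequality.

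In particular, $T_i\le\sqrt{\kappa/2}$. From $(S+R)^2\ge4SR$ we also get $R\le\sqrt\kappa/2$. A gradient firm has $x_i'\le x_i-x_i^2+\kappa/4\le(1+\kappa)/4$, so
$$U=\limsup_{t\to\infty}X(t)$$
is finite. Every gradient firm also satisfies
$$\limsup x_i\le\tfrac12\sqrt\kappa\ \text{ if }\kappa\le1,\qquad \limsup x_i\le w\ \text{ if eventually }a\le w\le1.\tag{11}$$
These follow by comparison with the maps $x-x^2+\kappa/4$ and $x(1+w-x)$, each of which is increasing between $0$ and its own maximum value.

Substituting (2) into (1) shows that a gradient firm acts as an adaptive firm with a variable weight:
$$x_i'=x_i+\omega_i(T_i-x_i),\qquad x_i\le\omega_i=x_i\Big(1+\frac{T_i(2S_i+x_i+T_i)}{X^2}\Big)\le x_i\Big(1+\frac{T_i}X\Big)^2.\tag{12}$$

**Lemma 1.** *The trajectory converges to $E$ if, from some period on, (a) all gradient firms have $\omega_i\le1$, or (b) all gradient firms have $x_i\le1/4$.*

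*Proof.* We use Thompson's distance [11] to the equilibrium, $D=\max_i|\log(x_i/x^*)|$, and write $D_\infty=\limsup D(t)$.

The elasticity of $R$ is $(2\tau-1)/(2\tau+1)\in(-1,1)$, where $\tau=R/(S+R)$. With $s=x/X$ and $\beta=X^2/(2\kappa+X^2)\in(0,1)$, the absolute elasticities of $L(x,S)$ add up to
$$\Big|\frac{2s}{1+s}-2\beta s\Big|+\Big|\frac{1-s}{1+s}-2\beta(1-s)\Big|.$$
This expression is convex in $\beta$, equals $1$ at $\beta=0$ and $\beta=1$, and is less than $1$ at $\beta=1/2$. So it is less than $1$ on $(0,1)$. Hence on any set where $D$ is bounded there is $\rho<1$ with $|\log(T_i/x^*)|\le\rho D$. In particular, a positive $D$ is never attained by a rational firm.

(a) Each non-rational firm moves to a point between its output and its target, so $D$ is eventually nonincreasing. By (12), the weights are then bounded away from zero. Thus $D_\infty\le\rho D_\infty$, and $D_\infty=0$.

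(b) Eventually all outputs are at most $u=\frac34\sqrt\kappa$. For non-gradient firms this follows from $T_i\le\sqrt{\kappa/2}$. For gradient firms it follows from the hypothesis if $\kappa\ge1/9$, and from (11) otherwise. Put $D_0=\log(u/x^*)>0$.

If a gradient firm has $T_i\le x_i$, then $\omega_i\le4x_i\le1$. So in all cases
$$x_i'\ge x_i+\min\{\omega_i,1\}(T_i-x_i).$$
Hence $\max\{D,D_0\}$ is eventually nonincreasing, and $\liminf x_i\ge x^*e^{-\rho D_\infty}$ for all firms. This gives $D_\infty\le\max\{\rho D_\infty,D_0\}$, so $D_\infty\le D_0$. Therefore
$$\liminf X\ge n(x^*)^2/u\ge\tfrac23\sqrt\kappa.$$
Gradient firms thus eventually have $T_i\le X$ and $\omega_i\le4x_i\le1$, and (a) applies. ∎

**Lemma 2.** *Let $m\ge5$, let $y(t)$ be the smallest output of a non-gradient firm, and let $v=\liminf y(t)$. Then $v\ge\psi(U)$ and $U^2\ge(m-2)\kappa$.*

*Proof.* The function $\psi$ increases up to $\sqrt{2\kappa}$ and decreases afterwards. Let $\bar X=\sup_tX(t)$. By (10), for $0<y\le y(t)$, all non-gradient targets at period $t$ are at least $\min\{\psi((m-1)y),\psi(\bar X)\}$.

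Choose $0<v_0\le\min\{y(0),\psi(\bar X)\}$ such that $\psi((m-1)y)>y$ on $(0,v_0]$. If $y(t)\ge v_0$, then all firms in $N$ produce at least $v_0$ at period $t+1$. If $y(t+1)<v_0$, this minimum would be attained by a rational firm whose target exceeds $y(t+1)$, which is impossible. Hence $v\ge v_0>0$.

Passing to the limit in (10) gives $v\ge\min\{\psi(Z),\psi(U)\}$, where $Z=(m-1)v\le U$. If $\psi(Z)\le v$, then $Z^2\ge(m-3)\kappa\ge2\kappa$, so $\psi(Z)\ge\psi(U)$. In either case $v\ge\psi(U)$. The second claim follows from $U\ge mv\ge m\psi(U)$. ∎

The main step is to show that a supply which is large infinitely often must eventually stay large. Put $K=10^4$.

**Lemma 3.** *If $\kappa\ge1/4$ and $U\ge K\kappa$, then $\liminf X\ge5\kappa$.*

*Proof.* Let $M(t)$ be the total output of the gradient firms, and let $\bar M=\limsup M(t)$.

*Case 1: $\bar M\ge U/10$.* By (1),
$$M(t+1)\le M(t)+\kappa-\sum_{i\le g}x_i(t)^2.$$
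Choose $t_0$ with $M(t_0+1)\ge\bar M-\kappa/2$, $M(t_0)\le\bar M+\kappa/2$, and $X(t)\le2U$ for all $t\ge t_0$. Then $\sum_{i\le g}x_i(t_0)^2\le2\kappa$ and $M(t_0)\ge U/11$.

Let $\theta=\kappa/(4U)$, and let $I$ be the set of gradient firms with $x_i(t_0)\le1/4$. For $x\ge0$, the function $x/44-Ux^2/(44^2\kappa)$ is at most $\min\{x,\theta\}$, and it is negative for $x>1/4$. Summing it over the gradient firms gives
$$\sum_{i\in I}\min\{x_i(t_0),\theta\}\ge\frac U{484}-\frac U{968}>5\kappa.$$

We claim that $\min\{x_i(t_0),\theta\}\le x_i(t)\le1/4$ for all $i\in I$ and $t\ge t_0$. If this holds at period $t$, then $X>5\kappa\ge5/4$. So for $i\in I$ we have $s_i\le1/5$ and $\theta\le a(1-s_i)\le1/5$. By (1), $x_i'$ is a convex combination of $x_i$ and $a(1-s_i)$, and the claim holds at $t+1$. Thus $X(t)>5\kappa$ for all $t\ge t_0$.

*Case 2: $\bar M<U/10$.* Here $0.9\,U\le m\sqrt{\kappa/2}$, so $m>K/2$ and Lemma 2 applies. If $mv\ge5\kappa$, we are done. We assume $mv<5\kappa$ and derive a contradiction.

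Put $P=U/m$. From $m\psi(U)<5\kappa$ we get $m<5(U+2\kappa/U)\le6U$, so $P>1/6$. Moreover,
$$(m-1)v\ge(m-1)\frac\kappa U\Big(1-\frac{2\kappa}{U^2}\Big)\ge\frac\kappa P-\frac1K-\frac{12}{K^2}>\frac\kappa P-\frac P2.$$
From now on $t$ is large. Every non-gradient firm then has $S_i\ge\kappa/P-P/2+M$. Put $W=M+P/2$. By (10), either $T_i\le P/2$ or $T_i\le P/(1+PW/\kappa)$. Since $1/(1+y)\le1-\frac12\min\{1,y\}$ for $y\ge0$, both cases give
$$m\big(P-T_i(t)\big)\ge\tfrac12\min\{U,\ KPW(t)\}.\tag{13}$$
The right side is bounded away from zero, so eventually all non-gradient outputs are at most $P$. Let $\bar l$ be the average of $l_i$ over the $m$ non-gradient firms.

Suppose first that $\bar l\ge1/4$. As $\liminf X\ge m\psi(U)>\kappa/(2P)$, eventually $a\le2P$. Hence
$$M(t+1)\le(1+2P)M(t)\le8PM(t).$$
Together with $P>1/6$, this shows that both $PW(t)$ and $PW(t+1)$ are at least $M(t+1)/8+P^2/2$. Apply (13) at period $t$ to the firms in $N$ and at period $t+1$ to the rational firms. Using $M(t+1)<U/10$, we get
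$$\begin{aligned}X(t+1)&\le U+M(t+1)-\tfrac18\min\Big\{U,\ \tfrac K8M(t+1)+\tfrac K2P^2\Big\}\\&\le U-\min\Big\{\frac U{40},\frac{KP^2}{16}\Big\}.\end{aligned}$$
This contradicts the definition of $U$.

Suppose now that $\bar l<1/4$. Put $F(t)=\sum_{i\in N}\max\{x_i(t)-P/2,0\}$. If all firms in $N$ have $T_i(t)\le P/2$, then $F(t+1)\le(1-\min_i l_i)F(t)$. Otherwise, by (10), some $i\in N$ has $S_i(t)<2\kappa/P<12\kappa$. Then $X(t)<12\kappa+P<U/20$, and
$$F(t+1)\le\sum_{i\in N}x_i(t+1)\le U/20+P\sum_{i\in N}l_i.$$
It follows that $\limsup F\le U/20+P\sum_{i\in N}l_i$. Since $X\le M+mP/2+F+rP$, we obtain
$$U\le U/10+U/2+U/20+\bar l\,U<U,$$
again a contradiction. ∎

**Proposition 4.** *If a positive trajectory does not converge to $E$, then $\kappa\ge1/4$ and $\liminf p(t)>10^{-4}/k$. Moreover, $E$ is globally attracting whenever $k\sqrt c\le\sqrt{m+1}/20000$.*

*Proof.* If $\kappa<1/4$ or $\liminf X\ge5\kappa$, then (11) and Lemma 1(b) give convergence. By Lemma 3, a non-convergent trajectory therefore has $\kappa\ge1/4$ and $U<K\kappa$. As $kp=\kappa/X$, this is the first claim.

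For such a trajectory with $m\ge5$, Lemma 2 gives $(m-2)\kappa<K^2\kappa^2$, so $\kappa>(m+1)/(2K^2)$. For $m\le4$ the same bound follows from $\kappa\ge1/4$. Since $\kappa=2ck^2$, the second claim follows. ∎

Propositions 2 and 4 give the main result.

**Theorem 1.** *For every $g\ge2$, every $m\ge0$ and every choice of the non-gradient mechanisms, the threshold $\Gamma$ satisfies (3).*

With many rational firms, the constant in the lower bound is much better.

**Proposition 5.** *If $r\ge6$ and $k\sqrt c\le\sqrt{(r-5)/2}$, then $E$ is globally attracting.*

*Proof.* The shares of the rational firms add up to at most $1$, so $X^2\ge(r-1)\kappa$. With $w=\sqrt{\kappa/(r-1)}<1$, this means that $a\le w$ and $X\ge(r-1)w$. By (11), a gradient firm has $\limsup x_i\le w$ and $\liminf S_i\ge(r-2)w$. By (10), $\limsup T_i/X\le1/(r-2)$. Hence (12) gives
$$\limsup\omega_i\le w\Big(\frac{r-1}{r-2}\Big)^2<1,$$
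because $w^2\le1-\frac4{r-1}<\big(1-\frac1{r-1}\big)^4$. Now apply Lemma 1(a). ∎

Thus, if all non-gradient firms are rational and $m\to\infty$, our upper and lower bounds for $\Gamma$ differ by a factor tending to $3$.

On the cycles of Section 3, most firms produce exponentially little. This feature is unavoidable.

**Corollary 1.** *There is an absolute constant $\gamma_0>0$ with the following property. If $g\ge10^9\kappa$ and a positive trajectory does not converge to $E$, then in every sufficiently late period at least half of the gradient firms have $x_i\le e^{-\gamma_0g/\kappa}$.*

*Proof.* By Proposition 4, $\kappa\ge1/4$ and eventually $X<K\kappa$. Put $\eta=1/(4K)$, and call a gradient firm large if $x_i\ge\eta$ or $s_i>1/2$. In a late period at most $4K^2\kappa+1\le5K^2\kappa$ firms are large. By (1), every other gradient firm has $x_i'\ge(1+\eta)x_i$.

Let $H=\lfloor g/(10K^2\kappa)\rfloor\ge1$. At least half of the gradient firms are not large in any of the periods $t,\dots,t+H-1$. These firms satisfy
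$$x_i(t)<\eta(1+\eta)^{1-H}\le(1+\eta)^{-g/(10K^2\kappa)}.\qquad∎$$

## 6 Concluding Remarks

With identical quadratic costs and a common gradient speed, enough entrants of any type make the equilibrium locally stable. The threshold for global attraction, however, is determined up to an absolute factor by the number of non-gradient firms alone. Once $k\sqrt c\ge\sqrt{(9m+12)/2}$, no number of gradient entrants makes the equilibrium globally attracting. So the stabilization by entry found in [9] has no global counterpart that covers all five mechanisms.

We have not optimized the constants in (3). It also remains open whether, without a floor, stable cycles persist for fixed $k$, $c$, $m$ and arbitrarily large $g$.
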